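\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}

\title{Semiparametric Latency-Response Theory: Two Items Identify Unknown Response Curves via Chain-of-Thought Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Latency-Response Theory (LaRT) model evaluates large language models through the correctness of their answers and the length of their chains of thought. Xu, Liu, Wang and Gu proved that it is identifiable from three items, assuming a probit link, log-normal lengths and jointly normal ability and speed. We prove exact identifiability in a much larger model. Every item has its own unknown monotone response curve. The length residuals have arbitrary distributions, which may differ between correct and incorrect answers, and the distribution of speed is unknown. Only the conditional distribution of ability given speed remains normal. Under a mild regularity condition on speed, two items identify all these components whenever ability and speed are correlated. For normal speed and continuous curves, the conditions are also necessary. With $K$ abilities, $K$ speeds and an invertible cross-correlation matrix, $K+1$ items suffice, compared with $2K+1$ under the Anderson--Rubin condition. The remaining normality assumption can be dropped when the data follow the original LaRT model, but a counterexample shows that it cannot be dropped in general, for any number of items.
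\end{abstract}

\section{Introduction}

Item response theory (IRT) places large language models (LLMs) on a common ability scale while accounting for differences between benchmark questions. An LLM also produces a chain of thought (CoT), whose length carries further information. The Latency-Response Theory (LaRT) model of \citet{xu2025} uses both signals. Following the hierarchical model of \citet{vdl2007}, it explains correctness by a latent ability and CoT length by a latent speed, and lets the two traits have correlation $\rho$.

Such parameters can be interpreted only if the distribution of the data determines them. Theorem~1 of \citet{xu2025} gives this guarantee, under a sign convention, when at least three items discriminate ability and at least three discriminate speed. Both the theorem and its proof are parametric. They require probit curves, log-normal lengths, bivariate normal traits, and independence of correctness and length given the traits. Each requirement can fail for LLMs. Guessing and grading errors change the shape of a curve. A population containing both reasoning and non-reasoning models may have bimodal speed. A failed attempt may run much longer than a successful one, and \citet{xu2025} leave the separation of these two length distributions to future work.

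The literature on binary responses suggests that removing such assumptions costs exact identifiability. For unknown monotone curves, \citet{douglas2001} and \citet{he2024} obtain identifiability in the limit where the number of items $J$ tends to infinity. For a known link and an unknown latent distribution, \citet{cui2026} show that exact identifiability fails at almost every parameter for every finite $J$, and bound the ambiguity by $C\exp\{-c(\log J)^2\}$. For responses observed together with response times, \citet{liu2023} fit spline-based models, and \citet{bolsinova2019} develop parametric models in which times depend on correctness. \citet{benkert2024} study identification from response times in a different setting, where a chronometric function ties the time to the latent variable that decides the response. We know of no theorem that identifies unknown response curves in the hierarchical model at a fixed test length.

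We give three results. \emph{First}, we show that two items identify a semiparametric LaRT model with unknown curves, an unknown speed distribution, and unknown correctness-dependent residual distributions. The conditions are necessary and sufficient at every point of the original model. Thus CoT length does more than improve precision: it identifies curves that accuracy data alone do not determine.

\emph{Second}, we extend the result to multidimensional ability and speed. The conditions are weaker than the row-deletion condition of \citet{anderson1956}. For normal speeds and an invertible cross-correlation matrix they are exact.

\emph{Third}, we examine the one parametric distribution that we retain, the normal law of ability given speed. It need not be assumed when the data follow the original LaRT model. In general, however, dropping it can leave even $\rho$ unidentified, however long the test.

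Section~\ref{sec:model} defines the model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. The appendices contain all proofs.

\section{Semiparametric Latency-Response Theory Model}
\label{sec:model}

\subsection{Notation}

LLMs are sampled independently, so we describe a single one. Its responses are $R=(R_1,\dots,R_J)\in\{0,1\}^J$ and its CoT lengths are $T=(T_1,\dots,T_J)\in(0,\infty)^J$. We write $[J]=\{1,\dots,J\}$, $\Phi$ for the standard normal distribution function, and $\hat\nu(s)=\int e^{isx}\,d\nu(x)$. A prime always marks a competing parameter value. Dots denote derivatives of functions of one variable.

\subsection{The Semiparametric Framework}

The model of \citet{xu2025} is
\begin{equation}\label{eq:lart}
R_j\sim\mathrm{Bernoulli}\bigl(\Phi(a_j^\circ\theta+b_j)\bigr),\qquad
\log T_j\sim N(\omega_j-\varphi_j\tau,\lambda_j),
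\end{equation}
where $(\theta,\tau)$ is standard bivariate normal with correlation $\rho\in(-1,1)$ and all observations are independent given $(\theta,\tau)$. We replace it by the following model, with ability $\theta\in\RR^K$ and speed $\tau\in\RR^L$ of known dimensions:
\begin{subequations}\label{eq:model}
\begin{align}
&R_j\mid\theta,\tau\sim\mathrm{Bernoulli}\bigl(F_j(a_j^\top\theta)\bigr)
&&\text{independently over }j,\label{eq:R}\\
&\log T_j=-\varphi_j^\top\tau+e_j,\quad e_j\mid\theta,\tau,R\sim\nu_{j,R_j}
&&\text{independently over }j,\label{eq:T}\\
&\theta=C\tau+\varepsilon,\quad \tau\sim G,\quad\varepsilon\sim N(0,\Psi)
&&\text{with $\varepsilon$ independent of }\tau.\label{eq:latent}
\end{align}
\end{subequations}

In \eqref{eq:R}, $F_j:\RR\to(0,1)$ is any nondecreasing right-continuous function. This includes logistic curves, curves with guessing and slipping, and curves with jumps. Since $F_j$ absorbs difficulty and scale, $a_j$ records only a direction. We require either that $F_j$ is nonconstant and $\|a_j\|=1$, in which case item $j$ is \emph{informative}, or that $F_j$ is constant and $a_j=0$. For $K=1$, the value $a_j=-1$ represents negative discrimination.

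In \eqref{eq:T}, $\nu_{j,0}$ and $\nu_{j,1}$ are arbitrary probability distributions on $\RR$. They need not have densities or moments, and their characteristic functions may vanish.

In \eqref{eq:latent}, $G$ is any distribution with mean zero and covariance $I_L$. The $K\times L$ matrix $C$ is such that $\Psi=I_K-CC^\top$ is positive definite. Hence $\theta$ is standardized and $C$ is the cross-correlation matrix. For $K=L=1$ we write $C=\rho$.

Let $A$ and $B$ be the matrices with rows $a_j^\top$ and $\varphi_j^\top$. The population parameter is
\[
\Omega=\bigl(A,B,C,G,(F_j,\nu_{j,0},\nu_{j,1})_{j\in[J]}\bigr).
\]
Model \eqref{eq:lart} is the case $K=L=1$, $G=N(0,1)$, $a_j=\operatorname{sign}(a_j^\circ)$, $F_j(x)=\Phi(|a_j^\circ|x+b_j)$ and $\nu_{j,0}=\nu_{j,1}=N(\omega_j,\lambda_j)$.

\section{Theoretical Results}
\label{sec:theory}

\subsection{Identifiability}

Replacing $(\theta,\tau)$ by $(Q_1\theta,Q_2\tau)$, with $Q_1$ and $Q_2$ orthogonal, changes $(A,B,C)$ to $(AQ_1^\top,BQ_2^\top,Q_1CQ_2^\top)$ and $G$ to the law of $Q_2\tau$. We call this a \emph{rotation}. It does not affect the data.

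\begin{definition}
The model is \emph{identifiable at $\Omega$} if every $\Omega'$ that gives the same law of $(R,T)$ is a rotation of $\Omega$.
\end{definition}

For $K=L=1$, rotations are sign changes of $\theta$ and $\tau$. In \eqref{eq:lart}, \citet{xu2025} remove them by requiring $\sum_ja_j^\circ>0$ and $\sum_j\varphi_j>0$. All conditions below concern the true parameter only. The competitor $\Omega'$ ranges over the whole model.

\begin{assumption}\label{ass:G}
(i) $\int e^{\delta\|t\|}\,dG(t)<\infty$ for some $\delta>0$. (ii) No nonzero real-analytic function on $\RR^L$ vanishes on the whole support of $G$.
\end{assumption}

Part (ii) holds if $G$ has a density, or if $L=1$ and the support has a finite accumulation point. Finite mixtures of nondegenerate normal distributions satisfy both parts.

Building on \citet{fang2021}, \citet{xu2025} reduce identifiability to equalities between thresholds, moments and tetrachoric correlations, and then apply \citet{anderson1956}. When the curves are unknown, tetrachoric correlations can no longer be read off the response probabilities. The CoT lengths make up for this loss.

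\begin{theorem}\label{thm:main}
Let $K=L=1$ and let Assumption~\ref{ass:G} hold. Model \eqref{eq:model} is identifiable at $\Omega$ if
\begin{enumerate}
\item[(1)] at least two items are informative and at least two $\varphi_j$ are nonzero, and
\item[(2)] $\rho\ne0$.
\end{enumerate}
If $G$ is normal and the $F_j$ are continuous, these conditions are also necessary.
\end{theorem}

The same two items can serve in both parts of Condition~1. Thus $J=2$ suffices to determine two curves, four residual distributions, the speed distribution, the loadings and $\rho$. Within parametric factor models, the sufficiency of two indicators for each of two correlated factors is classical \citep{bollen1989}. What is new is that the same count identifies all these infinite-dimensional components.

Condition~2 marks where a parametric link is needed. At $\rho=0$, the theorem of \citet{xu2025} still holds within \eqref{eq:lart}, but other monotone curves fit the data exactly, for every $J$. The correlations estimated in their four benchmarks are strongly negative.

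The proof has two stages. The first recovers the joint law of $(\tau,R)$ by differentiating log characteristic functions, in the tradition of \citet{kotlarski1967} and \citet{bonhomme2010}; see \citet{hu2025} for a recent multivariate treatment. Because the residuals depend on correctness, we must work within each response pattern. There, two lengths would not identify a normally distributed speed. We resolve this by comparing patterns and using the fact that $P(R=r\mid\tau=t)$ is an entire function of $t$.

The second stage treats $\tau$ as a regressor that shifts ability. Tracing out an unknown link with a continuous regressor is a familiar idea \citep{lewbel2000,carneiro2003}, and \eqref{eq:latent} is a Berkson error equation. Related Berkson results assume a known error law \citep{delaigle2006}, a logistic curve \citep{shklyar2015}, or continuous outcomes with additive noise \citep{schennach2013}. In our setting, one item reveals its curve only after Gaussian smoothing of unknown variance. A second item shows how much of this smoothing the two items share.

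\subsection{Multidimensional Ability and Speed}

The following definitions generalize the two conditions of Theorem~\ref{thm:main}.

\begin{definition}\label{def:deletion}
Let $X$ be a $J\times n$ matrix and let $W$ have $n$ columns. The pair $(X,W)$ has the \emph{deletion property} if, for every $j\in[J]$, there is a set $I\subseteq[J]\setminus\{j\}$ of $n$ linearly independent rows of $X$ such that the rows of $X$ outside $I\cup\{j\}$, together with the rows of $W$, span $\RR^n$.
\end{definition}

\begin{definition}
A nonempty set $S$ of informative items is \emph{isolated} if $C^\top a_j=0$ for all $j\in S$, and $a_j^\top a_k=0$ for all $j\in S$ and $k\notin S$.
\end{definition}

For $W=0$, Definition~\ref{def:deletion} is the condition of \citet{anderson1956}, which needs $2n+1$ rows. In general, $2n+1-\operatorname{rank}W$ generic rows suffice. An isolated set measures abilities unrelated both to speed and to the rest of the test.

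\begin{theorem}\label{thm:multi}
Let Assumption~\ref{ass:G} hold. If (1) both $(A,C^\top)$ and $(B,C)$ have the deletion property, and (2) there is no isolated set, then model \eqref{eq:model} is identifiable at $\Omega$.
\end{theorem}

An item may be independent of speed and still have an identified curve. It is enough that a chain of correlated items links it to speed.

\begin{theorem}\label{thm:necessary}
Suppose model \eqref{eq:model} is identifiable at $\Omega$.
\begin{enumerate}
\item[(a)] Deleting any one row of $A$ leaves rank $K$.
\item[(b)] If $G$ is normal, deleting any one row of $B$ leaves rank $L$.
\item[(c)] If the $F_j$ are continuous, there is no isolated set.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sharp}
Let $K=L$, let $C$ be invertible and let $G$ be normal. Model \eqref{eq:model} is identifiable at $\Omega$ if and only if $A$ and $B$ each retain rank $K$ after any one row is deleted. In particular, the shortest identifying test has $K+1$ items.
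\end{corollary}

Appendix~\ref{app:suff} proves Theorem~\ref{thm:multi}. Appendix~\ref{app:nec} proves Theorem~\ref{thm:necessary} and deduces Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp}.

\subsection{The Role of Conditional Normality}

Let $K=L=1$. Define the \emph{enlarged model} by allowing $\varepsilon$ in \eqref{eq:latent} to have any law with mean zero and variance $1-\rho^2$. This law becomes part of the parameter and is reflected when $\theta$ changes sign. No distribution or curve now has a parametric form.

\begin{theorem}\label{thm:normal}
(a) The enlarged model is identifiable at every point of the original model \eqref{eq:lart} that satisfies Conditions 1 and 2 of Theorem~\ref{thm:main}.

(b) For every $J\ge2$, the enlarged model contains two parameters with different positive values of $\rho$ and the same law of $(R,T)$. Both have smooth strictly increasing curves, normal speed, normal length residuals, and $\varphi_j=1$ for all $j$.
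\end{theorem}

Appendix~\ref{app:normal} gives the proof.

\section{Discussion}
\label{sec:discussion}

When ability and speed are correlated, LaRT is identifiable without a probit link, log-normal lengths, normal speed, or a common length distribution for correct and incorrect answers. These specifications can therefore be checked against the distribution of the data from a fixed test.

The results also cover token counts. Suppose that, given the traits, responses and residuals, the $T_j$ are independent Poisson variables with means $m_j=\exp(-\varphi_j^\top\tau+e_j)$. This includes negative binomial counts. For $x\in(0,1)^J$,
\[
\E\Bigl[\prod_j(1-x_j)^{T_j}\Bigm|R=r\Bigr]=\E\bigl[e^{-\sum_jx_jm_j}\bigm|R=r\bigr].
\]
By uniqueness of Laplace transforms, the laws of $(R,T)$ and $(R,m)$ determine each other. All four theorems therefore carry over.

Several questions remain. We do not derive estimation rates, and the deconvolution in the proof suggests that they may be slow. We use monotonicity of the curves and a linear regression of ability on speed, and we do not treat lengths truncated at a token limit. When $C$ is rectangular or singular, a gap can remain between Theorems~\ref{thm:multi} and~\ref{thm:necessary}.

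\appendix

\section{Proof of Identifiability}
\label{app:suff}

\subsection{Additional Results}

The two stages of the proof are the following propositions.

\begin{proposition}\label{prop:length}
Suppose Assumption~\ref{ass:G}(i) holds, $A$ has rank $K$, and $(B,C)$ has the deletion property. Let $\Omega'$ give the same law of $(R,T)$ as $\Omega$. Then, after a rotation of $\tau'$, we have $B'=B$ and $\nu'_{j,b}=\nu_{j,b}$ for all $j,b$, and the joint law of speed and responses is the same under both parameters. This remains true if $\varepsilon'$ is not normal.
\end{proposition}

\begin{proposition}\label{prop:accuracy}
Suppose Assumption~\ref{ass:G}(ii) holds, $(A,C^\top)$ has the deletion property, and there is no isolated set. Let $\Omega'$ give the same joint law of speed and responses as $\Omega$. Then, after a rotation of $\theta'$, we have $A'=A$, $C'=C$ and $F_j'=F_j$ for all $j$.
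\end{proposition}

Throughout, put
\[
Z=A\varepsilon,\qquad \Gamma=\operatorname{Cov}(Z)=A\Psi A^\top,\qquad q_j(x)=\E F_j(Z_j+x).
\]
Then $P(R_j=1\mid\tau=t)=q_j(a_j^\top Ct)$. If $j$ is informative, $\dot q_j$ is the convolution of a normal density with the nonzero measure $dF_j$, so $\dot q_j>0$ everywhere. The function
\[
\pi_r(t)=P(R=r\mid\tau=t),\qquad r\in\{0,1\}^J,
\]
is the integral of a bounded positive function against the $N(Ct,\Psi)$ density. It is therefore positive on $\RR^L$ and extends to an entire function on $\mathbb C^L$.

\subsection{Auxiliary Lemmas}

The first lemma records two standard facts.

\begin{lemma}\label{lem:standard}
(a) If $\E e^{\delta\|X\|}<\infty$ for some $\delta>0$, and the characteristic functions of $X$ and $Y$ agree near zero, then $X$ and $Y$ have the same law.

(b) Two bounded right-continuous functions on $\RR$ that have the same convolution with a given normal density are equal.
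\end{lemma}

\begin{proof}
(a) Each linear projection of $Y$ has a characteristic function that is smooth at zero. It thus has the same moments as the corresponding projection of $X$, and these moments determine the law. Apply the Cram\'er--Wold theorem. (b) Completeness of the normal location family gives equality almost everywhere, and right-continuity gives it everywhere.
\end{proof}

The next lemma is the vanishing-minor argument of \citet{anderson1956}, with additional rows.

\begin{lemma}\label{lem:minor}
Let $(X,W)$ have the deletion property, let $V$ be an $n\times n$ positive definite matrix, and let $D$ be diagonal. If
\[
\operatorname{rank}\begin{pmatrix}XVX^\top-D\\ WVX^\top\end{pmatrix}\le n,
\]
then $D=0$.
\end{lemma}

\begin{proof}
Fix $j$ and take $I$ from Definition~\ref{def:deletion}. Form an invertible matrix $Y$ from $n$ rows chosen among the rows of $W$ and the rows of $X$ outside $I\cup\{j\}$. In the displayed matrix, take row $j$, the $n$ rows corresponding to $Y$, and the columns $\{j\}\cup I$. The only diagonal entry of $D$ in this submatrix is $D_{jj}$, and the submatrix is singular when $D_{jj}=0$. Its determinant is therefore $-D_{jj}\det(YVX_I^\top)$. The rank bound forces $D_{jj}=0$.
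\end{proof}

The last lemma replaces the tetrachoric correlation of the probit model.

\begin{lemma}\label{lem:tetra}
Let $(Z_1,Z_2)$ and $(\tilde Z_1,\tilde Z_2)$ be centered normal vectors, possibly singular, whose coordinates have positive variances. Let $F_j$ and $\tilde F_j$ be bounded, nondecreasing, right-continuous and nonconstant. Suppose that
\[
\E F_j(Z_j+x)=\E\tilde F_j(\tilde Z_j+x)\qquad(x\in\RR,\ j=1,2)
\]
and $\E[F_1(Z_1)F_2(Z_2)]=\E[\tilde F_1(\tilde Z_1)\tilde F_2(\tilde Z_2)]$. Then $\operatorname{Cov}(Z_1,Z_2)=\operatorname{Cov}(\tilde Z_1,\tilde Z_2)$.
\end{lemma}

\begin{proof}
For each $j$, let $v_j$ be the larger of the variances of $Z_j$ and $\tilde Z_j$, and let $H_j\in\{F_j,\tilde F_j\}$ be the function attached to it. Write the other variance as $v_j-\delta_j$. By Lemma~\ref{lem:standard}(b), the other function is $x\mapsto\E H_j(x+\sqrt{\delta_j}\zeta_j)$, where $\zeta_j\sim N(0,1)$. Take $\zeta_1,\zeta_2$ independent of each other and of both vectors. Both product moments are then values of the single function
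\[
m(\gamma)=\E[H_1(X_1)H_2(X_2)],\qquad
X\sim N\left(0,\begin{pmatrix}v_1&\gamma\\ \gamma&v_2\end{pmatrix}\right),
\]
at their respective covariances. Since $H_j(x)=H_j(-\infty)+\int1\{u\le x\}\,dH_j(u)$,
\[
m(\gamma)=\text{constant}+\iint P_\gamma(X_1\ge u_1,X_2\ge u_2)\,dH_1(u_1)\,dH_2(u_2).
\]
For $\gamma^2<v_1v_2$, the $\gamma$-derivative of the integrand is the density of $X$ at $(u_1,u_2)$ \citep{plackett1954}, which is positive. The integrand is also continuous at the endpoints $\gamma=\pm\sqrt{v_1v_2}$. Both measures $dH_j$ are nonzero, so $m$ is strictly increasing.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:length}}

Any $J-1$ rows of $B$ span $\RR^L$. This has two consequences.
\begin{enumerate}
\item[(F1)] Some $w\in\ker B^\top$ has no zero entry. Indeed, each row of $B$ is a combination of the others, so no coordinate vanishes identically on $\ker B^\top$.
\item[(F2)] If vectors $x_r\in\RR^L$, $r\in\{0,1\}^J$, are such that each $\varphi_j^\top x_r$ depends on $r$ only through $r_j$, then $x_r$ does not depend on $r$. Indeed, flipping $r_k$ preserves $\varphi_j^\top x_r$ for all $j\ne k$, and hence preserves $x_r$.
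\end{enumerate}

Every pattern $r$ has positive probability. Let $\mu_r$, $V_r$ and $\kappa_r$ be the mean, covariance and log characteristic function of $\tau$ given $R=r$, where $\kappa_r$ is defined near zero with $\kappa_r(0)=0$. Since $0<\pi_r\le1$, this conditional law is equivalent to $G$ and has an exponential moment. In particular, $V_r$ is positive definite. Define $\mu'_r$, $V'_r$ and $\kappa'_r$ in the same way. Finite second moments make $\kappa_r$ and $\kappa_r'$ twice continuously differentiable.

Given $R=r$, the variables $\tau,e_1,\dots,e_J$ are independent. Equating the conditional characteristic functions of $-\log T$ gives, on a small cube around zero,
\begin{equation}\label{eq:logcf}
\kappa_r(B^\top s)-\kappa'_r(B'^\top s)=\sum_jd_{j,r_j}(s_j),\qquad
d_{j,b}(x)=\log\hat\nu'_{j,b}(-x)-\log\hat\nu_{j,b}(-x).
\end{equation}
Restricting to a coordinate axis shows that each $d_{j,b}$ is twice continuously differentiable.

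\medskip\noindent\textbf{Step 1: directions annihilated by $B'$.}
Fix $v\in\ker B'^\top$ and let $u=B^\top v$. Differentiating \eqref{eq:logcf} in direction $v$ gives
\begin{equation}\label{eq:dv}
u^\top\nabla\kappa_r(B^\top s)=\sum_jv_j\dot d_{j,r_j}(s_j).
\end{equation}
A further derivative in the direction $w$ of (F1) gives $\sum_jw_jv_j\ddot d_{j,r_j}(s_j)=0$. The summands depend on different variables, so each is constant. Hence the right side of \eqref{eq:dv} is affine in $s$. Since $B^\top$ is onto, for $t$ near zero
\begin{equation}\label{eq:affine}
u^\top\nabla\kappa_r(t)=i\alpha_r-\beta_r^\top t,\qquad
\alpha_r=u^\top\mu_r,\quad\beta_r=V_ru.
\end{equation}
Comparing coefficients of $s_j$ in \eqref{eq:dv} yields $-\varphi_j^\top\beta_r=v_j\ddot d_{j,r_j}(0)$. By (F2), $\beta_r=\beta$ does not depend on $r$.

\medskip\noindent\textbf{Step 2: $C\beta=0$.}
This is clear if $u=0$. Otherwise, put
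\[
\sigma^2=u^\top\beta>0,\qquad \xi=u^\top\tau/\sigma^2,\qquad\tau_0=\tau-\xi\beta.
\]
Every linear function of $\tau_0$ has the form $t^\top\tau$ with $\beta^\top t=0$. For small such $t$ and small $x$, integrating \eqref{eq:affine} gives
\[
\kappa_r(t+xu/\sigma^2)=\kappa_r(t)+i\alpha_rx/\sigma^2-x^2/(2\sigma^2).
\]
By Lemma~\ref{lem:standard}(a), given $R=r$, the variable $\xi$ is $N(\alpha_r/\sigma^2,1/\sigma^2)$ and independent of $\tau_0$.

Let $H$ be the marginal law of $\tau_0$. With respect to the product of counting measure, $H$ and Lebesgue measure, $(R,\tau_0,\xi)$ thus has a density of the form $h_r(t_0)\exp(\alpha_rx-\sigma^2x^2/2)$, where $h_r\ge0$ and $\sum_rh_r>0$ holds $H$-almost everywhere. By Bayes' rule and Fubini's theorem, there is a $t_0$ with $\sum_rh_r(t_0)>0$ such that, for all $r$ and almost all $x$,
\begin{equation}\label{eq:bayes}
\pi_r(t_0+x\beta)\,\Delta(x)=h_r(t_0)e^{\alpha_rx},\qquad
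\Delta(x)=\sum_{\bar r}h_{\bar r}(t_0)e^{\alpha_{\bar r}x}.
\end{equation}
Positivity of $\pi_r$ gives $h_r(t_0)>0$ for every $r$. Both sides of \eqref{eq:bayes} are entire, so the identity holds for all complex $x$. It follows that $\Delta$ has no complex zero.

By Hadamard's factorization theorem, a zero-free entire function of exponential type is the exponential of an affine function. Thus the second derivative of $\log\Delta$ at zero vanishes. That derivative is the variance of the numbers $\alpha_r$ under weights proportional to $h_r(t_0)$, so all $\alpha_r$ are equal. By \eqref{eq:bayes}, each $\pi_r(t_0+x\beta)$ is constant in $x$, and hence so is each $q_j(a_j^\top C(t_0+x\beta))$. Since $q_j$ is strictly increasing whenever $a_j\ne0$, we get $AC\beta=0$. As $A$ has rank $K$, $C\beta=0$.

\medskip\noindent\textbf{Step 3: the loadings.}
Fix one $r$. The Hessian of \eqref{eq:logcf} at zero shows that $D=BV_rB^\top-B'V_r'B'^\top$ is diagonal. Every $v\in\ker B'^\top$ satisfies $(BV_rB^\top-D)v=0$. By Step~2, it also satisfies $CV_rB^\top v=0$. Since $\ker B'^\top$ has dimension at least $J-L$, Lemma~\ref{lem:minor} applies to $(B,C)$ and gives $D=0$. The column space of $B'$ therefore contains that of $B$, so $B'=BQ$ for an invertible $Q$.

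\medskip\noindent\textbf{Step 4: the distributions.}
We may now take $v=w$ in \eqref{eq:dv}, which gives $\sum_jw_j\dot d_{j,r_j}(s_j)=0$. So every $d_{j,b}$ is linear. By \eqref{eq:logcf}, near zero
\[
\kappa_r(t)-\kappa_r'(Q^\top t)=im_r^\top t,\qquad m_r=\mu_r-Q\mu_r',
\]
and $i\varphi_j^\top m_r=\dot d_{j,r_j}(0)$. By (F2), $m_r=m$ is constant. By Lemma~\ref{lem:standard}(a), $\tau$ and $Q\tau'+m$ have the same law given each pattern. The pattern probabilities agree as well. Both speeds are standardized, so $m=0$ and $QQ^\top=I_L$. After rotating $\tau'$ by $Q$, we have $B'=B$ and the joint laws of speed and responses agree.

Finally, for all real $x$,
\[
\E[e^{-ix\log T_j}\mid R=r]=\E[e^{ix\varphi_j^\top\tau}\mid R=r]\,\hat\nu_{j,r_j}(-x).
\]
The first factor on the right is the same under both parameters. It is real-analytic and equals one at zero, so its zeros are isolated. Division and continuity give $\hat\nu'_{j,b}=\hat\nu_{j,b}$.

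The only properties of $\Omega'$ that we used were \eqref{eq:T} and the standardization of $\tau'$. \qed

\subsection{Proof of Proposition~\ref{prop:accuracy}}

For $S\subseteq[J]$, the two functions $t\mapsto P(R_j=1\text{ for all }j\in S\mid\tau=t)$ are real-analytic and agree $G$-almost everywhere. By continuity and Assumption~\ref{ass:G}(ii),
\begin{equation}\label{eq:moments}
\E\prod_{j\in S}F_j(Z_j+a_j^\top Ct)=\E\prod_{j\in S}F'_j(Z'_j+a_j'^\top C't)\qquad\text{for all }t\in\RR^L.
\end{equation}
Write $\Pi_S=\prod_{k\in S}F_k(Z_k)$, and define $\Pi_S'$ likewise.

Arrange the items in layers according to their distance from speed:
\[
\cL_1=\{j:C^\top a_j\ne0\},\qquad
\cE_d=[J]\setminus(\cL_1\cup\dots\cup\cL_d),
\]
\[
\cL_{d+1}=\{k\in\cE_d:\Gamma_{kj}\ne0\text{ for some }j\in\cL_d\}.
\]
Every item in a layer is informative. For $k\notin\cL_1$ we have $\Gamma_{kj}=a_k^\top a_j$, so the informative items outside all layers, if there were any, would form an isolated set. The layers therefore consist of exactly the informative items of $\Omega$. Define $\cL'_d$ from $\Omega'$ in the same way.

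\medskip\noindent\textbf{Step 1: propagation through the layers.}
We show by induction on $d$ that $\cL_d'=\cL_d$, and that each $j\in\cL_d$ has a constant $c_j>0$ with
\begin{equation}\label{eq:shift}
\E[F_j(Z_j+x)\Pi_S]=\E[F_j'(Z_j'+c_jx)\Pi'_S]\qquad(x\in\RR,\ S\subseteq\cE_d).
\end{equation}

For $d=1$, the gradient at zero of \eqref{eq:moments} for $\{j\}$ gives $\dot q_j(0)C^\top a_j=\dot q'_j(0)C'^\top a_j'$. Hence $\cL_1'=\cL_1$ and
\begin{equation}\label{eq:first}
C'^\top a_j'=c_jC^\top a_j\quad\text{with }c_j>0\qquad(j\in\cL_1).
\end{equation}
The factors in \eqref{eq:moments} indexed by $\cE_1$ do not involve $t$. So \eqref{eq:moments} for $S\cup\{j\}$ gives \eqref{eq:shift}.

Suppose the claim holds up to $d$, and fix $j\in\cL_d$ and $S\subseteq\cE_d$. Both sides of \eqref{eq:shift} are bounded, nondecreasing and right-continuous in $x$. The Fourier transforms of their Stieltjes measures are equal:
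\[
f_j(s)\,\E[\Pi_Se^{-isZ_j}]=f_j'(s/c_j)\,\E[\Pi'_Se^{-isZ_j'/c_j}],\qquad f_j(s)=\int e^{isx}\,dF_j(x).
\]
Since $f_j(0)>0$, for small $s$ we may divide by the same identity with $S=\emptyset$. This cancels the unknown curve of item $j$:
\[
\frac{\E[\Pi_Se^{-isZ_j}]}{\E e^{-isZ_j}}=\frac{\E[\Pi'_Se^{-isZ'_j/c_j}]}{\E e^{-isZ'_j/c_j}}.
\]
Both sides are entire in $s$, so we may set $s=iy$ for any real $y$. Tilting the law of $Z$ by $e^{yZ_j}$ shifts each $Z_k$ by $y\Gamma_{kj}$. Therefore
\begin{equation}\label{eq:tilt}
\E\prod_{k\in S}F_k(Z_k+y\Gamma_{kj})=\E\prod_{k\in S}F'_k(Z'_k+y\Gamma'_{kj}/c_j)\qquad(y\in\RR).
\end{equation}
For $S=\{k\}$, the left side is strictly increasing, constant or strictly decreasing according to the sign of $\Gamma_{kj}$. The same is true of the right side and $\Gamma'_{kj}$. The signs thus agree for all $k\in\cE_d$ and $j\in\cL_d$, which gives $\cL'_{d+1}=\cL_{d+1}$.

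For $k\in\cL_{d+1}$, choose $j\in\cL_d$ with $\Gamma_{kj}\ne0$ and put $c_k=\Gamma'_{kj}/(c_j\Gamma_{kj})>0$. Every $l\in\cE_{d+1}$ has $\Gamma_{lj}=\Gamma'_{lj}=0$. Hence, for $S\subseteq\cE_{d+1}$, equation \eqref{eq:tilt} for $S\cup\{k\}$ with $x=y\Gamma_{kj}$ is \eqref{eq:shift} for item $k$. This completes the induction.

\medskip\noindent\textbf{Step 2: inner products.}
Put $\tilde a_j=a_j'/c_j$ if $j$ is informative under $\Omega$, and $\tilde a_j=0$ otherwise. Let $\tilde A$ have rows $\tilde a_j^\top$. By \eqref{eq:first} and $\cL_1'=\cL_1$,
\begin{equation}\label{eq:AC}
\tilde AC'=AC.
\end{equation}
Let $j\ne k$ be informative under $\Omega$. They lie in layers, so they are informative under $\Omega'$ too. Apply Lemma~\ref{lem:tetra} with $\tilde Z_l=Z_l'/c_l$ and $\tilde F_l(x)=F_l'(c_lx)$ for $l=j,k$. Its hypotheses are \eqref{eq:shift} with $S=\emptyset$, and \eqref{eq:moments} for $\{j,k\}$ at $t=0$. We obtain
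\[
\tilde a_j^\top(I_K-C'C'^\top)\tilde a_k=a_j^\top(I_K-CC^\top)a_k.
\]
Together with \eqref{eq:AC}, this gives $\tilde a_j^\top\tilde a_k=a_j^\top a_k$. Thus $D=AA^\top-\tilde A\tilde A^\top$ is diagonal.

\medskip\noindent\textbf{Step 3: scales and curves.}
The matrix
\[
\begin{pmatrix}AA^\top-D\\ C^\top A^\top\end{pmatrix}=\begin{pmatrix}\tilde A\\ C'^\top\end{pmatrix}\tilde A^\top
\]
has rank at most $K$, so $D=0$ by Lemma~\ref{lem:minor}. For informative $j$, both $a_j$ and $a_j'$ are unit vectors, and hence $c_j=1$. Since $\tilde A\tilde A^\top=AA^\top$, we can rotate $\theta'$ so that $\tilde A=A$. As $A$ has rank $K$, \eqref{eq:AC} gives $C'=C$.

An item $k$ that is not informative under $\Omega$ lies in no layer of $\Omega'$. Thus $C'^\top a_k'=0$ and $a_k'^\top a_j=\Gamma'_{kj}=0$ for every informative $j$. These $a_j$ span $\RR^K$, so $a_k'=0$ and $F_k'=F_k=P(R_k=1)$. Hence $A'=A$, and $Z'$ has the law of $Z$. For informative $j$, \eqref{eq:shift} with $S=\emptyset$ and Lemma~\ref{lem:standard}(b) give $F_j'=F_j$. \qed

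\subsection{Proof of Theorem~\ref{thm:multi}}

The deletion property of $(A,C^\top)$ implies that $A$ has rank $K$. Proposition~\ref{prop:length} identifies $B$, $G$, the residual distributions and the law of $(\tau,R)$, up to a rotation of speed. Proposition~\ref{prop:accuracy} then identifies $A$, $C$ and the curves, up to a rotation of ability. \qed

\section{Proof of Necessity}
\label{app:nec}

\subsection{Proof of Theorem~\ref{thm:necessary}}

When a stated condition fails, we construct a parameter with the same law of $(R,T)$ that differs from $\Omega$ in a rotation-invariant quantity. Below, $\delta\ne0$ is small and $\zeta\sim N(0,1)$.

\medskip\noindent\textbf{(a)}
Suppose first that $An=0$ for some $n\ne0$. Replace $C$ by $C+\delta nx^\top$, where $x\ne0$. This preserves $AC$ and $A\Psi A^\top$, and hence the law of $(A\theta,\tau)$. For a suitable small $\delta$, it changes the Frobenius norm of $C$.

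Suppose next that $A$ has rank $K$ but deleting row $j$ lowers the rank. Choose $n$ with $a_j^\top n=1$ and $a_k^\top n=0$ for $k\ne j$. Write
\[
\theta=\theta_0+\delta\zeta n,\qquad\theta_0=C\tau+\varepsilon_0,\qquad\varepsilon_0\sim N(0,\Psi-\delta^2nn^\top),
\]
with $\tau,\varepsilon_0,\zeta$ independent. Only item $j$ involves $\zeta$. Given $(\theta_0,\tau)$, the responses are therefore independent, and item $j$ has the curve $x\mapsto\E F_j(x+\delta\zeta)$ evaluated at $a_j^\top\theta_0$. Standardizing $\theta_0$ and absorbing the norms of the new loadings into the curves gives a parameter of model \eqref{eq:model}. By strict Jensen's inequality, it has a smaller value of the invariant $\E[F_j(a_j^\top\theta)^2]$.

\medskip\noindent\textbf{(b)}
Now $(\theta,\tau)$ is a nondegenerate normal vector. If $Bn=0$ for some $n\ne0$, replace $C$ by $C+\delta xn^\top$ with $x\ne0$. This preserves the law of $(\theta,B\tau)$ and, for a suitable small $\delta$, changes the Frobenius norm of $C$.

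If $B$ has rank $L$ but deleting row $j$ lowers the rank, choose $n$ with $\varphi_j^\top n=1$ and $\varphi_k^\top n=0$ for $k\ne j$. Write $\tau=\tau_0+\delta\zeta n$, where $(\theta,\tau_0)$ is nondegenerate normal and independent of $\zeta$. Then $\zeta$ is independent of $(\theta,\tau_0,R)$. Absorb $-\delta\zeta$ into $e_j$ and standardize $\tau_0$. The data are unchanged, while $\|\varphi_j\|^2$ decreases by $\delta^2$.

\medskip\noindent\textbf{(c)}
Let $S$ be isolated. The vector $(a_k^\top\theta)_{k\in S}=(Z_k)_{k\in S}$ is independent of $(\tau,(Z_k)_{k\notin S})$. Hence $R_S$ is independent of $(\tau,R_{[J]\setminus S})$. It suffices to change one curve $F_j$, $j\in S$, while preserving the law of $R_S$. Consider
\[
F_j'(x)=F_j(x)+\int_{(-\infty,x]}h\,dF_j,\qquad h\in L^\infty(dF_j).
\]
Preserving the law of $R_S$ and requiring $\int h\,dF_j=0$ imposes finitely many homogeneous linear equations on $h$. The measure $dF_j$ is nonzero and has no atoms, so $L^\infty(dF_j)$ is infinite-dimensional. There is thus a nonzero solution with $|h|\le1/2$. The resulting $F_j'$ is continuous, nondecreasing, nonconstant and different from $F_j$. It takes values in $(0,1)$, because $F_j'\ge F_j/2$ and $1-F_j'\ge(1-F_j)/2$. \qed

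\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp}}

Let $K=L$ and let $C$ be invertible. Then no set is isolated. The two deletion properties say exactly that $A$ and $B$ retain rank $K$ after any row is deleted. Theorems~\ref{thm:multi} and~\ref{thm:necessary} give Corollary~\ref{cor:sharp}, and Theorem~\ref{thm:multi} with $K=1$ gives sufficiency in Theorem~\ref{thm:main}.

For necessity in Theorem~\ref{thm:main}, parts (a) and (b) of Theorem~\ref{thm:necessary} give Condition~1. If $\rho=0$, the set of all informative items is isolated, so part (c) gives Condition~2. \qed

\section{Proof of Theorem~\ref{thm:normal}}
\label{app:normal}

\noindent\textbf{(a)}
Let $\Omega'$ be a parameter of the enlarged model that gives the same law of $(R,T)$. By Proposition~\ref{prop:length}, the joint laws of speed and responses agree after a possible sign change. For an informative item $j$ of model \eqref{eq:lart}, $P(R_j=1\mid\tau=t)=\Phi(\alpha t+\gamma)$ with $\alpha\ne0$. Hence
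\[
\E F_j'(a_j'\rho't+a_j'\varepsilon')=\Phi(\alpha t+\gamma)\qquad\text{for almost every }t.
\]
It follows that $a_j'\rho'\ne0$, and that the nondecreasing right-continuous function $x\mapsto\E F_j'(x+a_j'\varepsilon')$ is a normal distribution function. Letting $x\to\pm\infty$ shows that $F_j'$ is itself a distribution function.

Let $U\sim F_j'$ be independent of $\varepsilon'$. We have shown that $U-a_j'\varepsilon'$ is normal. The theorem of \citet{cramer1936} states that independent summands of a normal variable are normal, possibly degenerate. Thus $\varepsilon'\sim N(0,1-\rho'^2)$, so $\Omega'$ belongs to model \eqref{eq:model} and Theorem~\ref{thm:main} applies.

\medskip\noindent\textbf{(b)}
Let $\Lambda(x)=1/(1+e^{-x})$. For $0<\delta<1/(2\pi)$, put
\[
g_0(x)=x,\qquad g_1(x)=x+\delta\sin(2\pi x),\qquad H_m=\Lambda\circ g_m\quad(m=0,1).
\]
Each $H_m$ is a smooth, strictly increasing distribution function of a symmetric law with finite variance. Let $\eta_0\sim H_0$, $\eta_1\sim H_1$ and $\tau\sim N(0,1)$ be independent.

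In model $m$, let $\theta$ be the standardized version of $\tau+\eta_{1-m}$, and let item $j$ have success probability $H_m(\tau+\eta_{1-m}-j)$. In both models, take $\varphi_j=1$ and $\nu_{j,0}=\nu_{j,1}=N(0,1)$. These are parameters of the enlarged model, with correlations
\[
\rho_m=(1+\operatorname{Var}\eta_{1-m})^{-1/2}.
\]

For nonempty $S\subseteq[J]$, partial fractions in $e^{-y}$ give the familiar identity for Rasch curves
\[
\prod_{j\in S}\Lambda(y-j)=\sum_{j\in S}c_{S,j}\Lambda(y-j),\qquad
c_{S,j}=\prod_{k\in S\setminus\{j\}}(1-e^{k-j})^{-1}.
\]
Because $H_m(x-j)=\Lambda(g_m(x)-j)$ for every integer $j$, model $m$ satisfies
\[
P(R_j=1\text{ for all }j\in S\mid\tau=t)=\sum_{j\in S}c_{S,j}\,P(\eta_m-\eta_{1-m}\le t-j).
\]
The variable $\eta_0-\eta_1$ is symmetric, so the right side does not depend on $m$. The two models thus have the same law of $(\tau,R)$, and hence of $(R,T)$.

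It remains to separate the correlations. We have $\operatorname{Var}\eta_1=4\int_0^\infty x\{1-H_1(x)\}\,dx$. By dominated convergence, its derivative with respect to $\delta$ at zero is
\[
-4\int_0^\infty x\dot\Lambda(x)\sin(2\pi x)\,dx=2\dot\chi(2\pi),
\]
where $\chi(s)=\pi s/\sinh(\pi s)$ is the characteristic function of the logistic distribution. Since $\dot\chi(s)<0$ for $s>0$, we get $\operatorname{Var}\eta_1<\operatorname{Var}\eta_0$ for small $\delta>0$. Therefore $\rho_0>\rho_1>0$. \qed

\end{document}
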